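# WHICH φ-FAMILIES CAN BE ESTIMATED FROM THEIR EMPIRICAL MOMENTS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A φ-family consists of the distributions that minimize a convex integral functional under $k$ moment constraints. For $\varphi$ of class $\mathcal C^2$ with $\varphi''>0$, we determine when its members can be estimated from the $k$ empirical moments alone, by any procedure, uniformly over the parameter, the finite reference measure and the bounded moment functions. For $k\ge3$, a squared Hellinger risk $O(1/n)$ is attainable if and only if $x\varphi''(x)$ is bounded away from zero and infinity and $\varphi'$ stays within a constant of a positive multiple of the logarithm. The risk is then of order $\min(1,k/n)$, although the moments need not be sufficient. For $k\le2$, the first condition alone is necessary and sufficient. Uniform consistency is characterized for every $k\ge2$. It is impossible for every power divergence other than the one given by Shannon's entropy.

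*Index Terms* — Maximum entropy, φ-divergence, generalized moment, sufficiency, minimax risk.

*AMS Classification*: 62B05, 62C20, 62F10.

## 1 Introduction

Entropy methods reconstruct a distribution from finitely many moments. Given a reference measure $\mu_0$ on a space $\mathcal X$, a map $\Phi:\mathcal X\to\mathbb R^k$ and a convex function $\varphi$, one minimizes

$$I_\varphi(\mu)=\int_{\mathcal X}\varphi\Big(\frac{d\mu}{d\mu_0}\Big)\,d\mu_0\qquad\text{subject to}\qquad\int_{\mathcal X}\Phi\,d\mu=y .$$

Under suitable conditions (Borwein and Lewis, 1991; see also Dacunha-Castelle and Gamboa, 1990), the minimizing probability measure has the form

$$\mu=\varphi^{*\prime}\big(\xi_0+\langle\xi,\Phi\rangle\big)\,\mu_0, \tag{1.1}$$

where $\varphi^*$ is the convex conjugate of $\varphi$. Pelletier (2011) calls the set of these measures a *φ-family*, and shows that they are the limits arising in empirical likelihood. Shannon's entropy, $\varphi(x)=x\log x$, gives the exponential families.

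In statistical use, $y$ is the empirical moment $\hat y_n=n^{-1}\sum_i\Phi(X_i)$ of an i.i.d. sample. The method presupposes that $\hat y_n$ approximately determines the distribution, at least when the data really come from a measure (1.1). In an exponential family $\hat y_n$ is sufficient, and under regularity conditions this happens in no other family (Koopman, 1936; Pitman, 1936). For general $\varphi$, Pelletier (2011, Theorem 4.1) proves that matching the moments gives an asymptotically normal estimator at each fixed parameter. This does not say how large $n$ has to be.

If the whole sample is available, the choice of $\varphi$ hardly matters. The densities (1.1) form a VC-subgraph class, so the estimators of Baraud and Birgé (2018) have squared Hellinger risk at most $Ck\log(en)/n$, whatever $\varphi$, $\mu_0$ and $\Phi$ are. The present paper asks for which $\varphi$ a uniform guarantee survives when only $\hat y_n$ is kept.

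Theorem 2.1 gives the answer, in the worst case over finite measures $\mu_0$ and bounded maps $\Phi$. With one or two moments, the rate $1/n$ is attainable exactly when $\varphi''(x)$ is comparable to $1/x$. With three or more, it is also necessary that

$$\varphi'(x)=a\log x+O(1)\quad\text{on }(0,\infty) \tag{1.2}$$

for some $a>0$. Without (1.2), no function of $\hat y_n$ is even uniformly consistent, because one rare observation can imitate a macroscopic change in the rest of the sample. No further obstruction appears in higher dimensions: the two conditions together give the optimal rate $k/n$.

Earlier arguments for Shannon's entropy rest on exact identities. These include the axioms of Shore and Johnson (1980) and Csiszár (1991), and the recent theorem of Bec, Le Corre and Garivier (2026) that best approximation in a divergence coincides with moment matching only for the Kullback-Leibler divergence. In the other direction, Naudts (2004) and Gayen and Kumar (2022) recover efficiency and sufficiency for deformed exponential families by modifying these notions. Hayashi and Tan (2018) study the number of bits in an approximately sufficient statistic for a fixed regular model. Here the criterion is the ordinary risk, and the class it selects is infinite-dimensional. We know of no earlier characterization of this kind.

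Section 2 states the main theorem and gives examples. Section 3 proves that the conditions are necessary. Section 4 constructs an estimator in any dimension, and Section 5 treats dimensions one and two. An Appendix collects four lemmas.

## 2 Notation and definitions

**Assumption 1** *The function $\varphi$ is $\mathcal C^2$ on $(0,\infty)$ with $\varphi''>0$, is extended to $0$ by its limit, and equals $+\infty$ on $(-\infty,0)$.*

Let $\kappa=\lim_{x\to\infty}\varphi'(x)\le\infty$, and put

$$\gamma(t)=\varphi'(e^t),\qquad\chi=\gamma^{-1}.$$

Then $\varphi^{*\prime}=e^\chi$ on the range of $\varphi'$, and $\varphi^{*\prime}=0$ to the left of that range.

The map $\Phi$ is assumed bounded, but no bound is fixed. The densities (1.1) depend on $x$ only through $\Phi(x)$, so we replace $\mu_0$ by its image under $\Phi$. From now on $\mu_0$ is a nonzero finite measure with bounded support in $\mathbb R^k$, not necessarily of full dimension, and $\hat y_n$ is the sample mean. Let $V$ be the space of affine functions on $\mathbb R^k$. The φ-family is $\mathcal F=\{P_u:u\in U\}$, where

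$$P_u=\varphi^{*\prime}(u)\,\mu_0,\qquad U=\{u\in V:\ \operatorname{ess\,sup}u<\kappa,\ P_u(\mathbb R^k)=1\}.$$

Multiplying $\varphi$ by a positive constant does not change $\mathcal F$.

We write $Pf=\int f\,dP$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The symbols $\mathbb P_u,\mathbb E_u$ refer to an i.i.d. sample of size $n$ from $P_u$. The quantity of interest is

$$R_n(\varphi,k)=\sup_{\mu_0}\ \inf_{\hat P}\ \sup_{u\in U}\ \mathbb E_u\,h^2\big(\hat P(\hat y_n),P_u\big).$$

The infimum is over all measurable maps from $\mathbb R^k$ to probability measures, which may depend on $\varphi$, $\mu_0$ and $n$. Note that $R_n(\varphi,k)$ is nondecreasing in $k$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\varphi$, whose values may change from line to line.

Three conditions will be used.

- **(H1)** For every $\lambda>1$, the function $x\mapsto\varphi'(\lambda x)-\varphi'(x)$ is bounded away from $0$ and $\infty$.
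- **(H2)** The function $x\varphi''(x)$ is bounded away from $0$ and $\infty$.
- **(H3)** For some $a>0$, the function $\varphi'(x)-a\log x$ is bounded.

Condition (H2) says that $\chi'$ is bounded away from $0$ and $\infty$, and it implies (H1). Under (H1), $\chi$ is a uniformly continuous bijection of $\mathbb R$, and

$$|\chi(z)-\chi(z')|\le C(1+|z-z'|). \tag{2.1}$$

**Theorem 2.1** *Under Assumption 1, the following statements hold.*

*(i) For $k\in\{1,2\}$, $R_n(\varphi,k)=O(1/n)$ if and only if (H2) holds. For $k\ge3$, $R_n(\varphi,k)=O(1/n)$ if and only if (H2) and (H3) hold.*

*(ii) $R_n(\varphi,2)\to0$ if and only if (H1) holds. For $k\ge3$, $R_n(\varphi,k)\to0$ if and only if (H1) and (H3) hold.*

*(iii) Under (H2) and (H3), $c\min(1,k/n)\le R_n(\varphi,k)\le C\min(1,k/n)$ for all $k$ and $n$.*

Necessity follows from Theorems 3.1–3.3, and the upper bounds from Theorems 4.1 and 5.1. The lower bound in (iii) is the classical one for the multinomial model, since the positive probability vectors on the vertices of a simplex form a φ-family. For $k=1$, (H1) implies uniform consistency, but we do not claim the converse.

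**Example 2.1** For $\varphi(x)=x\log x-\log(1+x)$, all three conditions hold, and the rate is $k/n$ in every dimension. The same is true if $\varphi'(x)=\log x+\frac12\sin(\log x)$.

**Example 2.2** For $\varphi(x)=x\log x+(1+x)\log(1+x)$, we have $1\le x\varphi''(x)\le2$, but (H3) fails. The risk is $O(1/n)$ with two moments and stays bounded away from zero with three.

**Example 2.3** The power divergences, $\varphi''(x)=x^{\alpha-2}$, violate (H1) unless $\alpha=1$. For $\alpha<1$, which includes empirical likelihood ($\alpha=0$) and the Hellinger distance ($\alpha=1/2$), the failure already occurs in one fixed family with $k=1$.

Let $p=1/(1-\alpha)$ and $\mu_0(dx)=x^{p-1}dx$ on $(0,1]$. The family contains the law $P^{(T)}$ with $\mu_0$-density proportional to $(e^{-T}+x)^{-p}$. Fix $n$ and let $T\to\infty$. The variables $U_i=-T^{-1}\log X_i$ converge in total variation to independent uniform variables on $[0,1]$, so we may take them uniform.

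The statistic $Y=-T^{-1}\log(n\hat y_n)$ differs from $\min U_i$ by a function of the differences $U_i-U_j$ which is at most $T^{-1}\log n$ in size. Given these differences, $\min U_i$ is uniform on an interval. Hence $Y$ converges in total variation to $\min U_i$. Under $P^{(2T)}$, the same statistic converges to $2\min U_i$.

The second limiting density is at least half the first, while $h^2(P^{(T)},P^{(2T)})\to2-\sqrt2$. By Lemma A.1, every estimator based on the sample mean has maximal risk at least $1/30$, for every $n$.

## 3 Loss of information in $\mathcal F$

Let $P$ be a probability measure with bounded support, and let $u\in V$ map this support into the range of $\varphi'$. The choice $\mu_0=e^{-\chi(u)}P$ gives $P=P_u$. If $u+\ell$ also maps the support into that range and

$$L=\chi(u+\ell)-\chi(u), \tag{3.1}$$

then $Q=e^LP$ belongs to $\mathcal F$ as soon as $Pe^L=1$. It is therefore enough to specify $P$, $u$ and $\ell$. The families built below may depend on $n$. The *overlap* of two laws is the mass of their minimum.

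**Theorem 3.1** *Under Assumption 1, if (H2) fails, then $nR_n(\varphi,1)\to\infty$.*

**Proof.** Take $z_1,z_2$ in the range of $\varphi'$ and put $w_i=\chi'(z_i)$. Let $u(-1)=z_1$ and $u(1)=z_2$. Let $P$ be the law on $\{-1,0,1\}$ with $P\{-1\}=p/w_1$ and $P\{1\}=p/w_2$, where $p$ is so small that $P\{0\}\ge1/2$. Its variance satisfies $\sigma^2\ge p(w_1+w_2)/(2w_1w_2)$.

Let $Q_\theta$ correspond to $\ell(x)=\theta x+a(\theta)$, with $a(\theta)$ the normalizing constant. Since $P[x\chi'(u)]=0$, we have $a'(0)=0$. As $\theta\to0$, the mean therefore moves by $2p\theta+o(\theta)$, and $h^2(P,Q_\theta)\sim\theta^2p(w_1+w_2)/4$. For $\theta_n=\sigma/(2p\sqrt n)$ this gives

$$\lim nh^2(P,Q_{\theta_n})\ge\frac{w_1}{32w_2}.$$

The lattice local limit theorem (Petrov, 1975, Chap. VII) holds uniformly while the three weights stay bounded below. So the overlap of the laws of $\hat y_n$ under $P$ and $Q_{\theta_n}$ tends to that of $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which exceeds $1/2$. Lemma A.1 gives $\liminf nR_n(\varphi,1)\ge w_1/(512w_2)$. If (H2) fails, this ratio can be made arbitrarily large. □

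The next two constructions use two points $b_\pm$ with $L(b_\pm)=\pm\delta$. Outside these points, $P$ and $e^LP$ will have mass $O(1/n)$. The linear equations $P1=Pe^L=1$ then determine the two remaining weights:

$$P\{b_\pm\}=\frac1{1+e^{\pm\delta}}+O(1/n),\qquad Q\{b_\pm\}=\frac1{1+e^{\mp\delta}}+O(1/n). \tag{3.2}$$

For large $n$ these weights are positive, and $h(P,Q)$ is bounded below.

**Theorem 3.2** *Under Assumption 1, if (H1) fails, then $\liminf R_n(\varphi,2)>0$.*

**Proof.** There is $\delta>0$ such that $\omega(t)=\gamma(t+\delta)-\gamma(t-\delta)$ has unbounded ratios. Given $n$, choose $t_1,t_2$ with $\omega(t_2)\ge2n\,\omega(t_1)$. On $\mathbb R^2$, let $u$ be the first coordinate and $u+\ell$ the second. Set

$$b_\pm=\big(\gamma(t_1),\gamma(t_1\pm\delta)\big),\qquad I=\{\gamma(t_2)\}\times[\gamma(t_2-\delta),\gamma(t_2+\delta)].$$

Then $L(b_\pm)=\pm\delta$ and $|L|\le\delta$ on $I$. Let $P$ spread mass $1/n$ uniformly on $I$, and complete it by (3.2).

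Consider the samples with exactly one point in $I$. Their sums all lie on one vertical line, and the contribution of the other $n-1$ points varies by at most $(n-1)\omega(t_1)$. Hence there is a segment of length $\omega(t_2)/2$ on which the sum has density at least

$$e^{-\delta}(1-e^\delta/n)^{n-1}/\omega(t_2)$$

under both $P$ and $Q$. The overlap is bounded below, and Lemma A.1 applies. □

**Theorem 3.3** *Under Assumption 1, if (H1) holds and (H3) fails, then $\liminf R_n(\varphi,3)>0$.*

**Proof.** We first claim that

$$\big[\chi(z'+G)-\chi(z')\big]-\big[\chi(z''+G)-\chi(z'')\big],\qquad z',z''\in\mathbb R,\ G>0, \tag{3.3}$$

is unbounded above. Otherwise it is bounded, by antisymmetry, and $f=\chi-\chi(0)$ satisfies $\sup|f(x+y)-f(x)-f(y)|<\infty$. By the theorem of Hyers (1941), such a function is within a constant of an additive function. The latter is locally bounded, hence linear, and its slope is positive because $\chi$ is increasing and onto. This gives (H3), a contradiction.

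Fix a large $n$. Choose $z',z'',G$ such that (3.3) is at least $C_1n$, where $C_1$ will depend only on $\varphi$. Put

$$\Lambda=\chi(z'+G)-\chi(z'),\qquad N=\lceil e^\Lambda\rceil,\qquad m=\lfloor n/3\rfloor,\qquad D=\frac{z''-z'}m\ne0 .$$

Let $e_1,\dots,e_N$ be equally spaced unit vectors in $\mathbb R^2$. In $\mathbb R\times\mathbb R^2$, consider the points

$$b_-=(z_0,0),\qquad b_+=(z_0+D,0),\qquad a_j=(z',e_j),\qquad x_j=(z'',e_j),$$

with $z_0$ to be chosen. They satisfy

$$x_j=a_j+m(b_+-b_-). \tag{3.4}$$

Define

$$u(z,\zeta)=z,\qquad\ell_j(z,\zeta)=\alpha+\beta(z-z_0)+A\langle e_j,\zeta\rangle,$$

and let $L_j$ be given by (3.1). Choose $\alpha,\beta$ so that $L_j(b_\pm)=\pm\log2$. By (H1), $|\alpha|\le C$ and $c\le\beta D\le C$, whatever $z_0$ is. Choose $A$ so that $\ell_j(a_j)=G$, that is, $A=G-\alpha+\beta(z_0-z')$. Then $L_j(a_j)=\Lambda$.

By (3.4), $\ell_j(x_i)=\ell_j(a_i)+m\beta D\le\ell_j(a_i)+Cn$. Using (2.1), we obtain

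$$L_j(x_j)\le\chi(z''+G)-\chi(z'')+Cn\le\Lambda$$

if $C_1$ is large enough. Next, $A\to\infty$ as $z_0/D\to+\infty$. We may thus fix $z_0$ so that $\ell_j(a_i)\le0$ and $\ell_j(x_i)\le0$ for all $i\ne j$.

Give each $a_i$ and each $x_i$ the $P$-mass $1/(nN)$, and let $Q_j=e^{L_j}P$. Then $Q_j\{a_j\}\ge1/(2n)$. Outside $\{b_\pm\}$, $Q_j$ has mass at most $4/n$, and by symmetry this mass does not depend on $j$. So one choice of weights (3.2), with $\delta=\log2$, makes $P$ and all the $Q_j$ members of $\mathcal F$.

By (3.4), the following two samples have the same sum:

- one copy of $x_j$, $i$ copies of $b_+$, and $n-1-i$ copies of $b_-$;
- one copy of $a_j$, $i+m$ copies of $b_+$, and $n-1-i-m$ copies of $b_-$.

These sums are distinct for distinct $(i,j)$. Under $P$, the first sample has probability at least $N^{-1}(1-4/n)^{n-1}\pi(i)$. Under $N^{-1}\sum_jQ_j^{\otimes n}$, the second has probability at least $(2N)^{-1}(1-4/n)^{n-1}\pi'(i+m)$. Here $\pi$ and $\pi'$ are binomial laws with $n-1$ trials and success probabilities $1/3+O(1/n)$ and $2/3+O(1/n)$.

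The de Moivre-Laplace theorem gives $\sum_i\min\{\pi(i),\pi'(i+m)\}\to1$. Summing over $i$ and $j$, the overlap of the two laws of $\hat y_n$ is at least $e^{-4}/2-o(1)$. Lemma A.1 concludes. □

## 4 Inference in $\mathcal F$ from the Φ-moment

Under (H3), the conditional laws of the sample given $\hat y_n$ still depend on the parameter, through factors that may be exponential in $n$. The Rao-Blackwell theorem is therefore unavailable. We condition a large deviation statistic instead, and show that it cannot be small at two distant parameters. The resulting estimator is explicit, but we make no claim about its computational cost.

**Theorem 4.1** *Let Assumption 1 and (H3) hold.*

*(i) Under (H2), for all $k$, $n$ and $\mu_0$ there is an estimator $\hat P(\hat y_n)\in\mathcal F$ such that*

$$\mathbb P_u\big(nh^2(\hat P,P_u)>C(k+t)\big)\le e^{-t}\qquad\text{for all }u\in U,\ t>0 .$$

*(ii) Under (H1), $R_n(\varphi,k_n)\to0$ whenever $k_n/n\to0$.*

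**Proof.** Rescale $\varphi$ so that $\chi(z)=z+\eta(z)$ with $|\eta|\le B$. Let $M=1+16e^{2B}$, and let $\tau$ be the projection of $\mathbb R$ onto $[-M,M]$. Fix $s\in(0,1/M]$ and a Lipschitz function $\tilde\chi$ with $|\tilde\chi-\chi|\le\varepsilon\le1$. In case (i) take $\tilde\chi=\chi$ and $\varepsilon=0$. In case (ii) any $\varepsilon>0$ is possible, since $\chi$ is uniformly continuous.

*The criterion.* For $u\in U$ and $\ell\in V$, put

$$f_{u,\ell}=\tilde\chi\big(u+\tau(\ell)\big)-\tilde\chi(u)+2B\big(|\tau(\ell)|-M+1\big)_+ .$$

With $S_u(f)=\sum_if(x_i)-nP_u(e^f-1)$, define the nonnegative function of $(x_1,\dots,x_n)$

$$W_u=\sup_{\ell\in V}\Big[\max\big\{S_u(f_{u,\ell}),\,S_u(s\tau(\ell))\big\}-s^2nP_u\tau(\ell)^2\Big].$$

Let $K(y,\cdot)$ be a regular conditional law of the sample given $\hat y_n=y$, under the normalized measure $\mu_0^{\otimes n}$. The density of $P_u^{\otimes n}$ is $\exp\{nu(\hat y_n)+\sum_i\eta(u(x_i))\}$. Hence the probability kernel

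$$K_u(y,dx)\propto\exp\Big\{\sum_i\eta(u(x_i))\Big\}K(y,dx)$$

is a conditional law under $\mathbb P_u$. Set $J_u(y)=\log\int e^{W_u}\,dK_u(y,\cdot)$. Lemma A.4 gives

$$\mathbb E_ue^{J_u(\hat y_n)}=\mathbb E_ue^{W_u}\le e^{C'k}, \tag{4.1}$$

where $C'$ depends on $\varphi$, $s$ and $\tilde\chi$.

*Comparison of two parameters.* Fix $y$ and $u,v\in U$. Write $P=P_u$, $Q=P_v$, $\ell=v-u$, and let $L$ be as in (3.1). Since $L$ and $\ell$ have the same sign,

$$d:=(Q-P)\tau(\ell)=P\big[|\tau(\ell)|\,|e^L-1|\big].$$

Also put $\Sigma=(P+Q)\tau(\ell)^2$ and $\Delta=\eta(v)-\eta(u)$. Let $f^0$ be $f_{u,\ell}$ with $\chi$ in place of $\tilde\chi$, so that $|f_{u,\ell}-f^0|\le2\varepsilon$.

We have $\Delta+\tau(\ell)\le f^0$. Indeed, the left side equals $L$ where $|\ell|\le M$, and elsewhere we use $\eta(v)\le\eta(u+\tau(\ell))+2B$.

Moreover, $f^0=L$ where $|\ell|\le M-1$, $f^0\le L+2B$ where $\ell>M-1$, and $f^0\le2B$ where $\ell<1-M$. On the last two sets $|L|\ge\log2$. Consequently

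$$P(e^{f^0}-1)=P(e^{f^0}-e^L)\le e^{2B}\big[Q(\ell>M-1)+P(\ell<1-M)\big]\le\frac{2e^{2B}d}{M-1}=\frac d8 .$$

Let $T=\sum_i\tau(\ell(x_i))$ and $D=\sum_i\Delta(x_i)$. As $d\le2M$, the definition of $W_u$ now yields, pointwise,

$$D+T\le W_u+nd/8+s^2nP\tau(\ell)^2+Cn\varepsilon .$$

Since $dK_v=e^DdK_u/K_ue^D$, Jensen's inequality gives

$$\log K_ue^D+K_vT\le\log K_ue^{D+T}\le J_u+nd/8+s^2nP\tau(\ell)^2+Cn\varepsilon .$$

Exchanging $u$ and $v$ changes the signs of $D$ and $T$ and preserves $d$. We add the two inequalities. The logarithms cancel, because $K_ve^{-D}=1/K_ue^D$, and we obtain

$$K_vT-K_uT\le J_u+J_v+nd/4+s^2n\Sigma+Cn\varepsilon . \tag{4.2}$$

On the other hand, $e^z-1\le z+z^2$ for $|z|\le1$, so

$$sT\le W_u+snP\tau(\ell)+2s^2nP\tau(\ell)^2.$$

Integrate against $K_u$, use $K_uW_u\le J_u$, and add the inequality with $u$ and $v$ exchanged. This gives

$$K_vT-K_uT\ge nd-(J_u+J_v)/s-2sn\Sigma . \tag{4.3}$$

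Together, (4.2) and (4.3) show that, for all $u$, $v$ and $y$,

$$\tfrac34nd\le\tfrac2s\big(J_u(y)+J_v(y)\big)+3sn\Sigma+Cn\varepsilon . \tag{4.4}$$

*Conclusion.* Under (H2), $|e^L-1|$ is comparable to $\min(|\ell|,1)(1+e^L)$. Hence $\Sigma\le Cd$ and $h^2(P,Q)\le Cd$. For $s$ small enough, (4.4) becomes $nh^2(P_u,P_v)\le C(J_u+J_v)$. Statement (i) follows from (4.1), Markov's inequality and Lemma A.2. The estimator is an approximate minimizer of $u\mapsto J_u(\hat y_n)$.

Under (H1), fix $\beta>0$ and choose $b\in(0,1]$ such that $|\ell|\le b$ implies $|e^L-1|\le\beta$. Then $h^2(P,Q)\le P|e^L-1|\le\beta+d/b$. Take $s=\varepsilon$ small and use $\Sigma\le2M^2$ in (4.4). We get

$$nh^2(P_u,P_v)\le C_\beta(J_u+J_v)+2\beta n .$$

Lemma A.2, applied to $C_\beta J_u+\beta n$, and (4.1) give $R_n(\varphi,k)\le2\beta+C_\beta'k/n$. This proves (ii). □

## 5 Inference in dimensions one and two

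**Theorem 5.1** *Let Assumption 1 hold and let $k\le2$.*

*(i) Under (H2), for all $n$ and $\mu_0$ there is an estimator $\hat P(\hat y_n)$ with $\mathbb P_u(nh^2(\hat P,P_u)>t)\le Ce^{-ct}$ for all $u\in U$ and $t>0$.*

*(ii) Under (H1), $R_n(\varphi,k)\to0$.*

**Proof.** Define

$$r_u(y)=\sup\{h(P_u,P_v):\ v\in U,\ (v-u)(y)\ge P_v(v-u)\}.$$

This function is Borel, since its strict superlevel sets are σ-compact. Any member of $\mathcal F$ with mean $y$ lies within $r_u(y)$ of $P_u$. The bounds below thus also apply to the moment-matching estimator whenever it exists.

For $u,v\in U$ and $\ell=v-u$, let $w_s=u+s\ell+a(s)\in U$ be the normalized path from $u$ to $v$. It is continuous. The map $s\mapsto P_{w_s}\ell$ is nondecreasing, because $(P_w-P_{w'})(w-w')\ge0$. Choose $s$ such that $P_{w_s}$ is equidistant from $P_u$ and $P_v$. According to the sign of $\ell(y)-P_{w_s}\ell$, this distance is at most $r_u(y)$ or at most $r_v(y)$. So Lemma A.2 applies to $4nr_u^2$.

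Fix $P=P_u$ and $\varepsilon>0$. For $\ell\in V$, let $L$ be as in (3.1) and $Q=e^LP$. Moving along the same path, we see that $r_u(\hat y_n)^2>\varepsilon$ implies the event

$$E=\{\ell(\hat y_n)\ge Q\ell\text{ for some }\ell\in\mathcal L\},\qquad\mathcal L=\{\ell:\ Pe^L=1,\ h^2(P,Q)=\varepsilon\}.$$

It remains to bound $\mathbb P_u(E)$. Since $h^2\le2$, we may assume that $\varepsilon$ is small. We use three tools.

First, let $Z(f)=n\{f(\hat y_n)-\log Pe^f\}$ for $f\in V$. Adding a constant to $f$ does not change $Z(f)$. If $\ell$ realizes $E$, then for $s>0$

$$Z(s\ell)\ge nP\Gamma_s,\qquad\Gamma_s=s\ell e^L-e^{s\ell}+1 . \tag{5.1}$$

Suppose that $s\le1/2$ and $|L|\ge|\ell|>1$. From $e^z-1\le ze^z$, we obtain

$$\Gamma_s\ge cs\ell e^L\ \text{ if }\ell>1,\qquad\Gamma_s\ge c\min(s|\ell|,1)\ \text{ if }\ell<-1. \tag{5.2}$$

Second, let $\mathcal D$ be a subset of an affine line in $V$ on which $n|\log Pe^f|\le A$, with $A\ge1$. Then

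$$\mathbb P_u\Big(\sup_{\mathcal D}Z>x\Big)\le CAe^{-x}. \tag{5.3}$$

To see this, we may take $\mathcal D$ finite. Split it according to the integer part $i$ of $n\log Pe^f$. On each class, $Z(f)\le nf(\hat y_n)-i$, and this bound is maximal at one of the two extreme points of the class. At each of them it exceeds $x$ with probability at most $e^{1-x}$.

Third, the sets $\{\ell\in I\}$, with $\ell\in V$ and $I$ an interval, have bounded VC dimension. For any probability measure there is thus a *net* of at most $C\delta^{-2}$ points that meets every such set of mass at least $\delta$ (Haussler and Welzl, 1987).

We shall show that a multiple of $\ell$ with a large value of $Z$ lies, up to a constant, on one of a few deterministic lines. This is where $k\le2$ enters.

*Proof of (i).* Rescale $\varphi$ so that $1\le\chi'\le\rho$. Then, for $s\le1$,

$$\Gamma_s\ge s\ell e^{s\ell}-e^{s\ell}+1\ge c\min(s^2\ell^2,1). \tag{5.4}$$

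Let $t=n\varepsilon$, which we may assume large. We prove that $\mathbb P_u(E)\le Ce^{-ct}$. By monotone convergence, we may replace $\mathcal L$ by a compact subset.

Choose in $\mathcal L$ a basis $(\ell_i)$ of its span with maximal absolute determinant. By Cramer's rule, $|\ell|\le F:=\sum|\ell_i|$ for all $\ell\in\mathcal L$. Each $\ell_i$ satisfies $P\min(\ell_i^2,1)\le C\varepsilon$. With $G=\{F\le1\}$, it follows that

$$P(G^c)\le C\varepsilon,\qquad P[F^2\mathbf 1_G]\le C\varepsilon,\qquad Q(G^c)\le2P(G^c)+2\varepsilon\le C\varepsilon .$$

Write $\ell=\alpha+\bar\ell$ with $\alpha=P[\ell\,|\,G]$. Then $|\alpha|\le C\sqrt\varepsilon$, and $\bar\ell$ lies in the space $V_0=\{f\in V:P[f\mathbf 1_G]=0\}$, of dimension at most two. A Taylor expansion on $G$, and the bound $e^{s\ell}\le1+e^L$ on $G^c$, give $n|\log Pe^{s\bar\ell}|\le Ct$ for $s\in[0,1]$. So (5.3) applies with $A=Ct$.

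For $b\in(0,1)$,

$$\varepsilon=P(e^{L/2}-1)^2\le CP[\ell^2\mathbf 1_G]+Cb^2\varepsilon+CP(G^c\cap\{|\ell|>b\})+Q(\ell>1).$$

Fix $b$ with $Cb^2\le1/2$, and take $\varepsilon$ so small that $|\alpha|\le b/2$. One of three cases occurs. The nets below are taken for $P(\cdot\,|\,G^c)$.

(a) $P[\ell^2\mathbf 1_G]\ge c\varepsilon$. On $G$ we have $e^L-1=w\ell$ with $c\le w\le C$, and $|P[(e^L-1)\mathbf 1_G]|\le C\varepsilon$. Hence $|\alpha|\le C\varepsilon+CP[|\bar\ell|\mathbf 1_G]$, which gives $c\varepsilon\le P[\bar\ell^2\mathbf 1_G]\le C\varepsilon$. On $V_0$, write $P[f^2\mathbf 1_G]/\varepsilon=\pi_1(f)^2+\pi_2(f)^2$ with $\pi_1,\pi_2$ linear. For some $s\in[c,1]$, the function $s\bar\ell$ lies on one of the four lines $\pi_i=\pm c_0$, where $c_0$ is a small constant. By (5.1) and (5.4), $Z(s\bar\ell)\ge ct$.

(b) $P(G^c\cap\{\sigma\ell>b\})\ge c\varepsilon$ for a sign $\sigma$. Let $z$ be a $P$-median of $\sigma\ell$ on this set. A net of bounded size contains a point $x$ with $b<\sigma\ell(x)\le z$. Take $s=b/(2|\bar\ell(x)|)$, so that $s\le1$ and $sz\ge b/3$. Then $s\bar\ell$ lies on one of the lines $f(x)=\pm b/2$ of $V_0$. Again $Z(s\bar\ell)\ge ct$.

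(c) $Q(\ell>1)\ge c\varepsilon$. Let $z$ be a $Q$-median of $\ell$ on $\{\ell>1\}\subset G^c$, and let $j=\lceil z\rceil$. Then $P(1<\ell\le z)\ge ce^{-\rho j}\varepsilon$. A net of size $Ce^{2\rho j}$ thus contains a point $x$ with $1/2\le\bar\ell(x)\le2j$. Choose $s\in[1/4,1/2]$ such that $s\bar\ell(x)$ is an integer power of two. Then $s\bar\ell$ lies on one of at most $e^{Cj}$ lines. By (5.1), (5.2) and (5.4), $Z(s\bar\ell)\ge cjt$.

By (5.3), $\mathbb P_u(E)\le Ct\sum_{j\ge1}e^{Cj-cjt}\le Ce^{-c't}$ for large $t$.

*Proof of (ii).* Here $\varepsilon$ is fixed and constants may depend on it. Rescale $\varphi$ so that $\gamma(t+1)-\gamma(t)\le1/2$ for all $t$. Then $|\ell|\le(|L|+1)/2$. Thus (5.2) holds wherever $|\ell|>1$, and $P(|\ell|\le1)\ge P(|L|\le1)\ge1/2$. Where $|\ell|\le1$,

$$\Gamma_s\ge s|\ell|\,|e^L-1|-s^2 . \tag{5.5}$$

Also $1/(2e)\le Pe^{s\ell}\le e+1$ for $s\in[0,1]$.

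The total variation distance between $P$ and $Q$ is at least $\varepsilon/2$. So $Q(\ell>0)\ge\varepsilon/2$ and, by uniform continuity of $\chi$, there is a constant $b>0$ with

$$P[(1-e^L)\mathbf 1_{\{\ell<-b\}}]\ge\varepsilon/4. \tag{5.6}$$

Let $z_-$ be a $P$-median of $-\ell$ on $\{\ell<-b\}$. A net of bounded size for $P$ contains points $x_0$ and $x$ with $|\ell(x_0)|\le1$ and $b<-\ell(x)\le z_-$. Let $M$ be a large constant.

If $-\ell(x)\ge M$, take $s=1/(\ell(x_0)-\ell(x))$ and $f=s(\ell-\ell(x_0))$. Then $f$ lies on the line $\{f(x_0)=0,\ f(x)=-1\}$. Since $sz_-\ge1/2$ and $s\le1/(M-1)$, (5.2) and (5.5) give $Z(f)\ge n(c-s^2)\ge c'n$.

If $-\ell(x)<M$, let $z_+$ be a $Q$-median of $\ell$ on $\{\ell>0\}$, and let $j=\lceil z_+\rceil$. By (2.1), a net of size $e^{Cj}$ contains a point $x'$ with $0<\ell(x')\le j$. Let $s_0$ be a small constant. Choose $s\in[s_0/2,s_0]$ such that $f=s(\ell-\ell(x))$ takes at $x'$ a value which is an integer power of two. As $f(x)=0$ and $b\le\ell(x')-\ell(x)\le j+M$, the function $f$ lies on one of at most $e^{Cj}$ lines. By (5.2), (5.5) and (5.6), $Z(f)\ge n(csj-s^2)\ge c'jn$.

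In both cases $|\log Pe^f|\le C$. By (5.3), $\mathbb P_u(E)\le Cn\sum_{j\ge1}e^{Cj-cjn}$, which tends to zero uniformly in $\mu_0$ and $u$. Since $\varepsilon$ is arbitrarily small, Lemma A.2 gives (ii). □

## A Technical Lemmas

The first lemma is Le Cam's method.

**Lemma A.1** *Let $P,Q_1,\dots,Q_N\in\mathcal F$ satisfy $h(P,Q_j)\ge\delta$ for all $j$. Suppose that the laws of $\hat y_n$ under $P^{\otimes n}$ and $N^{-1}\sum_jQ_j^{\otimes n}$ have overlap at least $\beta$. Then every estimator $\hat P(\hat y_n)$ has maximal risk at least $\beta\delta^2/8$.*

**Proof.** Let $A=\{h(\hat P,P)\ge\delta/2\}$. The probability of $A$ under the first law and that of $A^c$ under the second add up to at least $\beta$. On $A^c$ we have $h(\hat P,Q_j)\ge\delta/2$ for all $j$. □

**Lemma A.2** *Let $J_u:\mathbb R^k\to[0,\infty]$, $u\in U$, be Borel functions with $nh^2(P_u,P_v)\le J_u(y)+J_v(y)$ for all $u,v,y$. There is an estimator $\hat P(\hat y_n)\in\mathcal F$ such that, for all $t\ge0$,*

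$$\sup_u\mathbb P_u\big(nh^2(\hat P,P_u)>2t+1\big)\le\sup_u\mathbb P_u\big(J_u(\hat y_n)>t\big).$$

**Proof.** Take a sequence $(P_{u_j})$ dense in $\mathcal F$ for $h$. Select the first $j$ with $J_{u_j}(y)\le\inf_iJ_{u_i}(y)+1$. If $u$ belongs to the sequence, then $nh^2(\hat P,P_u)\le2J_u+1$. The bound extends to every $u$, since convergence in $h$ implies convergence of the product measures in total variation. □

In the last two proofs, the $g_i$ are independent standard Gaussian variables. We use symmetrization, the contraction principle, the Sudakov-Fernique inequality and Sudakov's minoration, as in Ledoux and Talagrand (1991). The counting step in the next proof uses the random sampling argument of Clarkson and Shor (1989).

**Lemma A.3** *Let $\tau$ be the projection onto $[-1,1]$, and let $\mathcal A$ be a subset of an $m$-dimensional subspace $E$ of $\mathbb R^n$. For $0<\lambda\le1$,*

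$$\mathbb E\sup_{\ell\in\mathcal A}\sum_ig_i\tau(\ell_i)\le4\lambda\sup_{\ell\in\mathcal A}\sum_i\tau(\ell_i)^2+\frac{2m}\lambda\log\frac{68}{\lambda^2}.$$

**Proof.** Let $r_1,\dots,r_n$ be independent, and independent of $g$, with $\mathbb P(r_i>z)=e^{-z^2/2}$ for $z\ge0$. The *pattern* of $\ell\in E$ is the vector $\sigma$ with $\sigma_i=\operatorname{sgn}(\ell_i)\mathbf 1_{\{|\ell_i|>r_i\}}$. Let $|\sigma|$ be its number of nonzero entries. We claim that, summing over the patterns that occur,

$$\mathbb E\sum_\sigma(1-p)^{|\sigma|}\le(16/p)^m,\qquad0<p<1. \tag{A.1}$$

Call $(I,\ell)$ a *vertex* if $I$ consists of $m$ coordinates that are linearly independent on $E$, and $\ell\in E$ satisfies $|\ell_i|=r_i$ for $i\in I$. For $R\subset\{1,\dots,n\}$, let $N_R$ count the vertices with $I\subset R$ and $|\ell_i|\le r_i$ for all $i\in R$.

If the coordinates in $R$ have rank less than $m$, then $N_R=0$. Otherwise write $\ell=Xv$, $v\in\mathbb R^m$, with $\sum_{i\in R}\ell_i^2=\|v\|^2$. A change of variables gives

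$$\mathbb EN_R=\int\sum_{I\subset R}|\det X_I|\prod_{i\in I}|\ell_i|\ e^{-\|v\|^2/2}\,dv\le\int\frac{\|v\|^m}{\sqrt{m!}}\,e^{-\|v\|^2/2}\,dv\le(6\pi e)^{m/2}\le8^m .$$

The first inequality is Cauchy-Schwarz, with $\sum_I(\det X_I)^2=1$ by the Cauchy-Binet formula. The second uses $m!\ge(m/e)^m$ and the bound $(3m)^m$ on the $m$-th moment of $\chi^2(m)$.

Now let $R$ contain each index independently with probability $p$. A vertex with $j$ coordinates satisfying $|\ell_i|>r_i$ is counted in $N_R$ with probability $p^m(1-p)^j$. So the sum of $(1-p)^j$ over all vertices has mean at most $(8/p)^m$.

The closure of the set of points with pattern $\sigma$ is a polyhedron containing no line, so it has a vertex $(I,\ell)$. Almost surely $|\ell_i|\ne r_i$ outside $I$. The vertex then determines $\sigma$ up to $2^m$ choices, and $|\sigma|\ge j$. This proves (A.1).

Let $Y_i(\ell)=\ell_i$ if $|\ell_i|\le r_i$, and $Y_i(\ell)=\operatorname{sgn}\ell_i$ otherwise. For a given pattern $\sigma$, the vector $Y-\sigma$ lies in a subspace of dimension at most $m$ orthogonal to $\sigma$. Let $\Pi_\sigma$ be the projection onto it. Then

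$$\lambda\langle g,Y\rangle-\lambda^2\|Y\|^2\le\tfrac14\|\Pi_\sigma g\|^2+\lambda\langle g,\sigma\rangle-\lambda^2|\sigma| .$$

The exponential of the right side has $g$-mean at most $2^{m/2}e^{-\lambda^2|\sigma|/2}$. Apply (A.1) with $p=1-e^{-\lambda^2/2}\ge\lambda^2/3$. By Jensen's inequality,

$$\mathbb E\sup_{\ell\in E}\big\{\lambda\langle g,Y\rangle-\lambda^2\|Y\|^2\big\}\le m\log(68/\lambda^2). \tag{A.2}$$

We have $\mathbb E_rY_i^2\le2\tau(\ell_i)^2$ and $\mathbb E_rY_i=H(\ell_i)$, where

$$H(z)=ze^{-z^2/2}+\operatorname{sgn}(z)(1-e^{-z^2/2}).$$

The function $H$ is odd, $H'\ge1/2$ on $[0,1]$, and $H\ge H(1)$ on $[1,\infty)$. Hence $|\tau(z)-\tau(z')|\le2|H(z)-H(z')|$. Move $\mathbb E_r$ inside the supremum in (A.2), and apply the Sudakov-Fernique inequality. □

**Lemma A.4** *Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^k$, and let $\tau$ be the projection onto $[-M,M]$. Let $F(x,z)$ be measurable and $A$-Lipschitz in $z$, with $F(x,0)=0$. Put $f_\ell(x)=F(x,\tau(\ell(x)))$ and $S(\ell)=\sum_if_\ell(X_i)-nP(e^{f_\ell}-1)$. For every $\delta>0$,*

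$$\mathbb E\exp\sup_{\ell\in V}\big\{S(\ell)-\delta nP\tau(\ell)^2\big\}\le e^{Ck},$$

*where $C$ depends only on $M$, $A$ and $\delta$.*

**Proof.** By scaling, take $M=1$. Constants without subscripts depend only on $A$. Let

$$B_t=\{\ell\in V:nP\tau(\ell)^2\le t\},\qquad w=\mathbb E\sup_{B_t}\sum_ig_i\tau(\ell(X_i)).$$

Symmetrization and contraction give $\mathbb E\sup_{B_t}\sum_i\tau(\ell(X_i))^2\le t+Cw$. Apply Lemma A.3 conditionally on the sample, with $m\le k+1$ and $\lambda$ small. For every small $\beta>0$, we obtain

$$w\le\beta^2t\qquad\text{whenever }t\ge t_0:=C_\beta k .$$

For such $t$, let $\mathcal N\subset B_t$ be a maximal set whose distinct elements satisfy $nP(\tau(\ell)-\tau(\ell'))^2>\beta t$. The largest deviation of these squared distances from their empirical versions has mean at most $Cw$. With probability at least $1/2$, the empirical versions therefore all exceed $\beta t/2$. Sudakov's minoration gives $w\ge c\sqrt{\beta t\log|\mathcal N|}$, so $\log|\mathcal N|\le\beta t$.

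Let $R$ be the supremum of the centered sums of $(f_\ell-f_{\ell'})(X_i)$, over $\ell\in B_t$ and $\ell'\in\mathcal N$ with $nP(\tau(\ell)-\tau(\ell'))^2\le\beta t$. Contraction gives $\mathbb ER\le Cw$. For centered functions bounded by $b$, with variances at most $\sigma^2$, the inequality of Bousquet (2002) states that

$$\log\mathbb Ee^{q(R-\mathbb ER)}\le(n\sigma^2+2b\,\mathbb ER)\,\frac{e^{qb}-1-qb}{b^2},\qquad q>0 .$$

Here $b\le4A$ and $n\sigma^2\le A^2\beta t$. Hence $\log\mathbb Ee^{qR}\le C_q\beta t$.

On $[-A,A]$, the derivative of $e^z-1-z$ is at most $C|z|$ in absolute value. By Cauchy-Schwarz,

$$\sup_{B_t}S\le\max_{\mathcal N}S+R+C\sqrt\beta\,t .$$

For $1<p\le2$ and $\ell\in B_t$, we also have

$$\log\mathbb Ee^{pS(\ell)}\le nP\big[e^{pf_\ell}-1-p(e^{f_\ell}-1)\big]\le C(p-1)t .$$

Hölder's inequality, with $q=p/(p-1)$, now gives

$$\log\mathbb E\exp\sup_{B_t}S\le\big\{\beta+C(p-1)+C_q\beta+C\sqrt\beta\big\}t\le\delta t/4,$$

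if we choose first $p$ close to $1$ and then $\beta$ small.

Finally, let $t_j=2^jt_0$. On $B_{t_j}\setminus B_{t_{j-1}}$ the penalty is at least $\delta t_j/2$. The expectation in the statement is thus at most $e^{\delta t_0/4}+\sum_{j\ge1}e^{-\delta t_j/4}$, which has the required form. □
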